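# A Constant Rank Theorem for Pseudomonotone Vector Variational Inequalities: Lipschitz Continuity of Pareto Solutions and Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

Parametric vector variational inequalities with $p$ criteria and finitely many smooth convex constraints in $\mathbb R^n$ are considered. Each criterion is assumed to be Lipschitz and strongly pseudomonotone transversally to its flat directions, which form a Lipschitz field of subspaces. Under a joint constant rank condition on these subspaces and the active constraint gradients, the Pareto and weak Pareto solution mappings have the Aubin property, relative to the parameters for which the problem is feasible. Moreover, the distance to either solution set is locally equivalent to an explicit residual. Neither pseudomonotonicity of weighted sums, nor uniqueness of scalarized solutions, nor polyhedrality is required. In particular, for feasible convex multiobjective programs with $C^3$ objectives and $C^2$ constraints, the Aubin property of the efficient solution mapping can fail only where one of finitely many matrices of derivatives changes rank. Under the same assumptions, two known regularized gap functions give local error bounds for the weak Pareto set with exponent $1/(2\min\{p,n\})$, which cannot be improved in general.

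## 1. Introduction

Vector variational inequalities (VVIs, for short) go back to Giannessi [1]. They contain the optimality conditions of multiobjective programs, as well as equilibrium models that have no objective functions. Two questions are central to their stability theory. How far does the solution set move when the data vary? How well does a computable residual measure the distance to that set?

Zuo, Wei, and Chen [2] studied both questions under pseudomonotonicity. Extending [3], they proved lower semicontinuity of the Pareto solution mapping on a polyhedron when all weighted sums of the criteria are strictly pseudomonotone. They also obtained error bounds for the regularized gap functions of [4, 5] in two cases: all weighted sums are strongly pseudomonotone, or the criteria are strongly pseudomonotone and have a common solution.

Two limitations remain. First, pseudomonotonicity is not preserved by addition, so an assumption on all weighted sums is much stronger than one on the criteria. Second, these assumptions make each scalarized problem uniquely solvable, which excludes many linear, fractional, and underdetermined least squares problems. To allow nonuniqueness, [2, Lemma 20] uses a condition involving the unknown solution sets.

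Other quantitative results for vector problems include Hölder estimates under strong monotonicity or forms of strong pseudomonotonicity [6, 7], and error bounds for strongly convex [8] or linear objectives [9, 10]. For composite objectives, [11] gives an inequality that controls a merit function of objective values, rather than the distance to the solution set.

More is known for scalar problems. Luo and Tseng [12] proved error bounds for degenerate composite objectives on polyhedra; see [13] for recent work on Hausdorff Lipschitz stability of composite problems. Janin's constant rank condition [14], together with a strong second order condition and the Mangasarian–Fromovitz qualification, gives a locally unique Lipschitz solution [15].

In this paper we prove a constant rank theorem for VVIs that allows degenerate criteria and nonlinear constraints. A criterion may be flat along a subspace of directions that turns with the point and the parameter. We assume Lipschitz data, strong pseudomonotonicity transversally to these subspaces, and a joint constant rank condition, and obtain the following local results.

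1. The Pareto and weak Pareto solution mappings have the Aubin property (Theorem 11).
2. Both solution sets satisfy two-sided linear error bounds, although the Pareto set need not be closed (Theorem 17).
3. The regularized gap functions give error bounds for the weak Pareto set, with a sharp worst-case exponent (Theorem 19 and Example 20).

For smooth convex programs and for monotone affine criteria, the assumptions follow from rank conditions alone (Proposition 6 and Corollary 13). To our knowledge, these results are new even for convex multiobjective programs.

The proof lets the scalarization weight depend on the unknown solution. Its main step rounds a displacement so that each criterion sees either a large movement or none. This separation of scales is related to the weight-independent bounds of Stewart [16] and Todd [17] for linear weighted least squares.

Section 2 introduces the problems and transversal strong pseudomonotonicity. Section 3 contains the continuity results, and Section 4 the error bounds. Section 5 concludes.

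## 2. Preliminaries

Let $X\subset\mathbb R^n$ be open and convex, and let $\Omega$ be a nonempty subset of a Euclidean space. Let $F_i:X\times\Omega\to\mathbb R^n$ $(i=1,\dots,p)$ and $h_j:\mathbb R^n\times\Omega\to\mathbb R$ $(j=1,\dots,m)$ be continuous, with each $h_j(\cdot,\mu)$ convex and differentiable. Put $a_j:=\nabla_xh_j$ and
$$K(\mu):=\{x: h_j(x,\mu)\le0,\ j=1,\dots,m\}.$$
We always assume that $\emptyset\ne K(\mu)\subset X$ for $\mu\in\Omega$. The case $m=0$ is allowed, and affine equations may be written as pairs of inequalities.

Let $C:=\mathbb R^p_+$, let $\Sigma$ be its unit simplex, and write
$$F(x,\mu)(v):=(\langle F_i(x,\mu),v\rangle)_{i=1}^p,\qquad F_\xi:=\sum_i\xi_iF_i .$$
The Pareto, weak Pareto, and scalarized solution mappings are
$$\begin{aligned}
S(\mu)&:=\{x\in K(\mu):F(x,\mu)(y-x)\notin-C\setminus\{0\},\ \forall y\in K(\mu)\},\\
S^w(\mu)&:=\{x\in K(\mu):F(x,\mu)(y-x)\notin-\operatorname{int}C,\ \forall y\in K(\mu)\},\\
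S_\xi(\mu)&:=\{x\in K(\mu):\langle F_\xi(x,\mu),y-x\rangle\ge0,\ \forall y\in K(\mu)\}.
\end{aligned}$$
Set $S^+(\mu):=\bigcup_{\xi\in\operatorname{int}C}S_\xi(\mu)$. The definitions give
$$S^+(\mu)\subset S(\mu)\subset S^w(\mu),\qquad S_\xi(\mu)\subset S^w(\mu)\quad(\xi\in\Sigma).\tag{1}$$

Open balls are denoted by $B(x,r)$, relative interiors by $\operatorname{ri}$, and the Hausdorff distance by $d_H$. A set-valued mapping $Z$ is lower semicontinuous (l.s.c.) at $\bar\mu$ if $\operatorname{dist}(x,Z(\mu))\to0$ as $\mu\to\bar\mu$ for each $x\in Z(\bar\mu)$.

**Definition 1.** Let $U$ be open and convex, and let $G:U\to\mathbb R^n$. A vector $v$ is a *flat direction* of $G$ at $x$ if $\langle G(z),v\rangle=0$ for all $z\in U\cap(x+\mathbb Rv)$. Suppose that, at each $x\in U$, the flat directions form a subspace. Let $V(x)$ be its orthogonal complement and $P(x)$ the orthogonal projector onto $V(x)$. We call $G$ *transversally strongly pseudomonotone* on $U$, with modulus $c>0$, if
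$$\langle G(x),y-x\rangle\ge0\ \Longrightarrow\ \langle G(y),y-x\rangle\ge c\|P(x)(y-x)\|^2,\qquad\forall x,y\in U.\tag{2}$$

*Remark 2.* Strong pseudomonotonicity is the case $V(x)\equiv\mathbb R^n$. In general,
$$G(x)\in V(x),\qquad P(x)v=0\ \Longrightarrow\ P(x+sv)v=0\quad\text{whenever }x+sv\in U.\tag{3}$$
To verify the definition, it suffices to find subspaces $V(x)$ for which (2) holds and all vectors of $V(x)^\perp$ are flat. Indeed, (2) then excludes other flat directions. For the same reason, shrinking $U$ does not change $V(x)$.

*Example 3.* Let $G(x)=Mx+q$ with $M$ skew-symmetric, let $U$ be bounded, and suppose $\inf_U\|G\|>0$. Since $\langle G(y),y-x\rangle=\langle G(x),y-x\rangle$, Definition 1 holds with $V(x)=\mathbb RG(x)$ and $c=\inf_U\|G\|/\operatorname{diam}U$. For $G(x)=(x_2,-x_1,1)$, the planes of flat directions turn with $x$.

**Lemma 4** (see [18]). *If $D$ is a nonempty compact convex subset of $\mathbb R^k$ and $G:D\to\mathbb R^k$ is continuous, then some $y\in D$ satisfies $\langle G(y),z-y\rangle\ge0$ for all $z\in D$.*

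We also need Hoffman's bound [19], with control of its constant.

**Lemma 5.** *Let $B_1,\dots,B_N$ be a list consisting of orthogonal projectors $P_i$ and rows $a_j^T$. Let $\sigma>0$ be a lower bound for the positive singular values of all matrices obtained by stacking members of the list, and put $H:=\max\{1,\sqrt N/\sigma\}$. Consider a consistent system in $v$ made of equations $P_iv=u_i$ $(i\in I)$ and inequalities of the form $\pm\langle a_j,v\rangle\le b_j^\pm$. If $w$ violates each condition by at most $\delta$, then some solution $v$ satisfies $\|v-w\|\le H\delta$.*

*Proof.* Let $v$ be the solution nearest to $w$. Then
$$w-v=\sum_{i\in I}P_iz_i+\sum_{j\in J}\lambda_js_ja_j,$$
where $\lambda_j\ge0$, $s_j=\pm1$, and the corresponding inequalities are active at $v$. By Carathéodory's theorem, we may take the $a_j$, $j\in J$, linearly independent modulo $\sum_{i\in I}\operatorname{range}P_i$. The $\lambda_j$ are then uniquely determined. Hence the representation of least norm has these same $\lambda_j$, and it satisfies $\|(z,\lambda)\|\le\|w-v\|/\sigma$. Taking the scalar product with $w-v$ gives
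$$\|w-v\|^2\le\delta\Big(\sum\|z_i\|+\sum\lambda_j\Big)\le H\delta\|w-v\|.\qquad\square$$

## 3. Continuity Results

Fix $\bar\mu\in\Omega$ and $\bar x\in K(\bar\mu)$, and let $\bar J:=\{j:h_j(\bar x,\bar\mu)=0\}$. We say that **assumption (A)** holds at $(\bar x,\bar\mu)$ if there are a ball $U=B(\bar x,r)\subset X$ and a neighborhood $\Omega_0$ of $\bar\mu$ in $\Omega$ with the following properties.

**(A1)** Each $F_i(\cdot,\mu)$ is transversally strongly pseudomonotone on $U$, with a modulus $c$ independent of $\mu\in\Omega_0$. The mapping $F_i$ and the projector $P_i(x,\mu)$ onto its subspace $V_i(x,\mu)$ are Lipschitz on $U\times\Omega_0$.

**(A2)** For $j\in\bar J$, the mappings $h_j$ and $a_j$ are Lipschitz on $U\times\Omega_0$.

**(A3)** For all $I\subset\{1,\dots,p\}$ and $J\subset\bar J$, the subspace
$$\sum_{i\in I}V_i(x,\mu)+\operatorname{span}\{a_j(x,\mu):j\in J\}$$
has constant dimension on $U\times\Omega_0$.

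If all criteria are strongly pseudomonotone, (A3) is Janin's condition [14]. The next result gives classes of degenerate criteria that satisfy (A1).

**Proposition 6.** *A criterion $F_i$ satisfies (A1) near $(\bar x,\bar\mu)$ in each of the following cases.*

(a) *$F_i(x,\mu)=E(\mu)^TG(E(\mu)x,\mu)$, where $E$ and $G$ are locally Lipschitz, $E$ has constant rank, and $G(\cdot,\mu)$ is strongly pseudomonotone near $E(\bar\mu)\bar x$, uniformly in $\mu$. Here $V_i=\operatorname{range}E^T$.*

(b) *$F_i(x,\mu)=M(\mu)x+q(\mu)$, where $M$ and $q$ are Lipschitz, $A:=M+M^T$ is positive semidefinite, and $A$ and $[A,F_i]$ have constant ranks near $(\bar x,\bar\mu)$.*

(c) *$F_i=\nabla_xf$, where $f(x,\mu)$ is $C^3$ and convex in $x$, and $A:=\nabla_x^2f$ and $[A,F_i]$ have constant ranks near $(\bar x,\bar\mu)$.*

*In (b) and (c), $V_i=\operatorname{range}[A,F_i]$. Multiplication by a positive Lipschitz function preserves (A1) locally and does not change $V_i$.*

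*Proof.* Locally, a Lipschitz matrix of constant rank has a Lipschitz range projector, and its positive singular values are bounded away from zero. Together with Remark 2, this proves (a). The last assertion is immediate.

For (b) and (c), take small neighborhoods and suppress $\mu$; all constants are uniform in $\mu$. Let $w=y-x$, and let $Q$ be the projector onto $\operatorname{range}A(x)$. We claim that, for some $c_0>0$,
$$\langle F_i(y)-F_i(x),w\rangle\ge c_0\|Qw\|^2,\quad\text{and the left side is }0\text{ if }Qw=0.\tag{4}$$

This is clear in case (b). In case (c), put $z(s):=A(x+sw)w$. For fixed $s\in[0,1]$, decompose $w=w_0+w_1$ orthogonally, with $w_0\in\ker A(x+sw)$ and $w_1\in\operatorname{range}A(x+sw)$. The nonnegative function $\langle A(\cdot)w_0,w_0\rangle$ vanishes at $x+sw$, so $D^3f[w_0,w_0,\cdot]=0$ there. Consequently,
$$\|z'(s)\|=\|D^3f[w_1,w+w_0,\cdot]\|\le c_1\|w_1\|\le c_2\|z(s)\|.$$
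Gronwall's inequality gives $e^{-c_2}\|z(0)\|\le\|z(s)\|\le e^{c_2}\|z(0)\|$. The left side of (4) equals $\int_0^1\langle z(s),w\rangle\,ds$, and $\|z(s)\|^2\le\|A(x+sw)\|\langle z(s),w\rangle$. This proves (4). (The straightness of the kernel lines of a constant rank Hessian is classical; see [20].)

By (4), every vector orthogonal to $\operatorname{range}[A(x),F_i(x)]$ is flat at $x$. If $A$ and $[A,F_i]$ have equal ranks, (4) also gives (2). Otherwise $b:=F_i(x)-QF_i(x)$ is bounded away from zero. Suppose $\tau:=\langle F_i(x),w\rangle\ge0$. Then $|\langle b,w\rangle|\le\tau+\|F_i(x)\|\|Qw\|$. Since $\tau$ is bounded,
$$\|P_i(x)w\|^2=\|Qw\|^2+\frac{\langle b,w\rangle^2}{\|b\|^2}\le c_3(\tau+c_0\|Qw\|^2)\le c_3\langle F_i(y),w\rangle .\qquad\square$$

In Lemmas 7–10, assumption (A) holds at $(\bar x,\bar\mu)$, and $j$ ranges over $\bar J$. After shrinking $U$ and $\Omega_0$, we may assume the following on $U\times\Omega_0$.

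- The constraints outside $\bar J$ hold strictly.
- A number $L\ge1$ bounds $\|F_i\|$ and $\|a_j\|$. It is also a Lipschitz constant of $F_i,P_i,h_j,a_j$ for the distance $\|x-x'\|+\|\mu-\mu'\|$.
- Lemma 5 holds with one constant $H$ for the list $B_1,\dots,B_N$ formed by the $P_i(x,\mu)$ and $a_j(x,\mu)^T$. This follows from (A3) and the continuity of singular values.

The first lemma transfers a direction from one point to another, with a small *relative* error in every component.

**Lemma 7.** *Let $(x,\mu),(x',\mu')\in U\times\Omega_0$ be at distance $\eta$, with associated lists $(B_k)$ and $(B_k')$. Put $\Lambda:=2NL^2H^2$. For every $d$ there is $d'$ such that*
$$\|B_k'd'-B_kd\|\le\Lambda\eta\|B_kd\|,\qquad k=1,\dots,N.\tag{5}$$

*Proof.* Reorder both lists so that $\|B_1d\|\le\dots\le\|B_Nd\|$. Let $\Pi_l$ and $\Pi_l'$ be the projectors onto $\bigcap_{k\le l}\ker B_k$ and $\bigcap_{k\le l}\ker B_k'$, with $\Pi_0=\Pi_0'$ the identity. Define
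$$d_l:=(\Pi_{l-1}-\Pi_l)d,\qquad d_l':=\Pi'_{l-1}d_l,\qquad d':=\sum_{l=1}^Nd_l'.$$
For $k<l$ we have $B_kd_l=0$ and $B_k'd_l'=0$. Lemma 5 gives
$$\|d_l\|\le\|d-\Pi_ld\|\le H\|B_ld\|,\qquad\|d_l'-d_l\|\le HL\eta\|d_l\|.$$
Therefore
$$\|B_k'd'-B_kd\|\le\sum_{l\le k}\|B_k'd_l'-B_kd_l\|\le\sum_{l\le k}2L^2H\eta\|d_l\|\le\Lambda\eta\|B_kd\|.\qquad\square$$

Let $h^+(x,\mu):=\max\{0,h_j(x,\mu):j\in\bar J\}$. Part (a) below is a parametric form of a known consequence of constant rank [21].

**Lemma 8.** (a) *There is $\delta_0>0$ such that $\operatorname{dist}(x,K(\mu))\le2Hh^+(x,\mu)$ whenever $x\in B(\bar x,r/2)$, $\mu\in\Omega_0$, and $h^+(x,\mu)\le\delta_0$.*

(b) *Let $\mu\in\Omega_0$, $z\in K(\mu)\cap U$, and $I\subset\{1,\dots,p\}$. Put*
$$T_I:=\{d:P_i(z,\mu)d=0\ (i\in I),\ \langle a_j(z,\mu),d\rangle\le0\ (j\text{ active at }z)\}.$$
*If $d\in\operatorname{ri}T_I$, then $z+sd\in K(\mu)$ for all small $s>0$.*

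*Proof.* We suppress $\mu$.

(a) Take $\delta_0:=\min\{1/(LH^2),r/(4H)\}$. The system $h_j(x)+\langle a_j(x),d\rangle\le0$ is consistent, by convexity and because $K\ne\emptyset$. By Lemma 5, it has a solution with $\|d\|\le Hh^+(x)$. Then $h^+(x+d)\le L\|d\|^2/2\le h^+(x)/2$. Repeating this step gives a sequence in $U$ that converges to a point of $K$ within distance $2Hh^+(x)$ of $x$.

(b) Let $J_0$ consist of the active indices for which $\langle a_j(z),\cdot\rangle$ vanishes on $T_I$. The other active indices satisfy $\langle a_j(z),d\rangle<0$, so only $J_0$ needs attention.

Let $y=z+sd$ with $s>0$ small. By (3), $P_i(y)d=0$ for $i\in I$. By convexity, $\langle a_j(y),d\rangle\ge0$ for $j\in J_0$. Transfer $d$ from $y$ to $z$ by Lemma 7. Since $\Lambda\eta<1$, the resulting $d'$ satisfies $P_i(z)d'=0$ for $i\in I$, and $\langle a_j(z),d'\rangle$ has the same sign as $\langle a_j(y),d\rangle$.

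Thus $d-\varepsilon d'\in T_I$ for small $\varepsilon>0$. For $j\in J_0$, this forces $\langle a_j(z),d'\rangle=0$, and hence $\langle a_j(y),d\rangle=0$. So $h_j(z+sd)=0$ for all small $s\ge0$. $\square$

We now define the residuals. For $(x,\mu)\in U\times\Omega_0$ and $t>0$, let
$$\begin{aligned}
T(t)&:=\{d:\langle a_j(x,\mu),d\rangle\le0\text{ whenever }h_j(x,\mu)\ge-t\},\\
\beta_i^t(d)&:=\langle F_i(x,\mu),d\rangle+t\|P_i(x,\mu)d\|,\qquad\beta^t:=(\beta^t_1,\dots,\beta^t_p).
\end{aligned}$$
The use of nearly active constraints is borrowed from feasible direction methods [22]. By (3), $\beta_i^t(d)$ depends only on $P_id$.

Call $t$ *admissible* if $\beta^t(d)\in-C\setminus\{0\}$ for some $d\in T(t)$, and *weakly admissible* if $\beta^t(d)\in-\operatorname{int}C$ for some $d\in T(t)$. In either case $t<L$, and every smaller positive number has the same property. With $\sup\emptyset=0$, put
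$$\begin{aligned}
\psi(x,\mu)&:=\sup\{t:t\text{ is admissible}\},&\rho&:=\psi+h^+,\\
\psi^w(x,\mu)&:=\sup\{t:t\text{ is weakly admissible}\},&\rho^w&:=\psi^w+h^+.
\end{aligned}\tag{6}$$

**Lemma 9.** *The functions in (6) are Lipschitz on $U\times\Omega_0$. Moreover, $\rho(\cdot,\mu)$ vanishes on $S(\mu)\cap U$, and $\rho^w(\cdot,\mu)$ vanishes on $S^w(\mu)\cap U$.*

*Proof.* Let $t$ be admissible, or weakly admissible, at $(x,\mu)$, with direction $d$. Let $(x',\mu')$ be at distance $\eta$, and mark its data by primes. Suppose that $t':=t-L(1+2\Lambda)\eta>0$; then $\Lambda\eta<1$. Take $d'$ from Lemma 7.

If $h_j(x',\mu')\ge-t'$, then $h_j(x,\mu)\ge-t$, so (5) gives $\langle a_j',d'\rangle\le0$. Also,
$$\langle F_i',P_i'd'\rangle+t'\|P_i'd'\|\le\langle F_i,P_id\rangle+(t'+L\eta+2L\Lambda\eta)\|P_id\|=\beta_i^t(d).$$
Thus $t'$ has the same admissibility property at $(x',\mu')$. This proves the Lipschitz assertion.

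Now let $z\in K(\mu)\cap U$ with $\psi(z,\mu)>0$. Take an admissible $t$ with direction $d$, and put $I:=\{i:P_id=0\}$. Then $I\ne\{1,\dots,p\}$, $d\in T_I$, and $\langle F_i,d\rangle<0$ for $i\notin I$. Move $d$ slightly into $\operatorname{ri}T_I$, keeping these strict inequalities. By Lemma 8(b), for small $s>0$,
$$z+sd\in K(\mu),\qquad P_id=0\ \ (i\in I),\qquad\langle F_i,d\rangle<0\ \ (i\notin I).\tag{7}$$
Hence $z\notin S(\mu)$. If $\psi^w(z,\mu)>0$, the same argument applies with $I=\emptyset$ and gives $z\notin S^w(\mu)$. $\square$

The following lemma is the main step.

**Lemma 10.** *There are $\kappa_1,\delta_1>0$ such that, for $x\in B(\bar x,r/4)$ and $\mu\in\Omega_0$,*
$$\begin{aligned}
\rho(x,\mu)\le\delta_1&\ \Longrightarrow\ \operatorname{dist}(x,S^+(\mu))\le\kappa_1\rho(x,\mu),\\
\rho^w(x,\mu)\le\delta_1&\ \Longrightarrow\ \operatorname{dist}(x,S^w(\mu))\le\kappa_1\rho^w(x,\mu).
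\end{aligned}$$

*Proof.* Fix and suppress $\mu$. Set
$$\theta:=\frac{\min\{1,c\}}{512L^2H^2},\qquad\kappa_0:=\theta^{-(2^{p+1}-1)}.$$
We prove the following claim.

*Let $x\in K\cap B(\bar x,r/2)$ and $R:=\kappa_0t\le\min\{r/4,1/(L\kappa_0)\}$. If $t>\psi(x)$, then $S^+$ has a point within distance $R$ of $x$. If $t>\psi^w(x)$, the same is true of $S^w$.*

The lemma follows from the claim: first move to a feasible point by Lemma 8(a), then use the Lipschitz continuity in Lemma 9, and let $t$ decrease to the residual at that point.

Below, $P_i$, $a_j$, $T(t)$, and $\beta^t$ refer to $x$ unless another point is displayed. Note that $t\le R\le1$ and $LR^2\le t$. Define $t_{p+1}:=R$ and $t_k:=\theta t_{k+1}^2/R$ for $k=p,\dots,0$. Then
$$t_0=t,\qquad t_k\le\theta t_{k+1}\le\theta R,\qquad Rt_k=\theta t_{k+1}^2.\tag{8}$$

*Step 1: rounding a displacement.* For $\|w\|\le R$ and $0\le k\le p$, let $A_k(w)$ be the convex set of vectors $v$ such that

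1. $\|v-w\|<2Ht_k$;
2. $P_iv=0$ whenever $\|P_iw\|\le t_{k+1}$;
3. $\langle a_j,v\rangle\le0$ whenever $\langle a_j,w\rangle\le t$, and $\langle a_j,v\rangle\ge0$ whenever $\langle a_j,w\rangle\ge-t$.

The $p+2$ sets $\{i:\|P_iw\|\le t_k\}$, $0\le k\le p+1$, are nested. Hence those with indices $k$ and $k+1$ coincide for some $k\le p$. For this $k$, the vector $w$ violates the homogeneous system in conditions 2 and 3 by at most $t_k$. Lemma 5 shows that $A_k(w)\ne\emptyset$.

For fixed $v$ and $k$, the set $\{w:v\in A_k(w)\}$ is relatively open in the ball $\|w\|\le R$. A partition of unity, as in Browder's selection argument [23], therefore gives a continuous mapping $v(\cdot)$ on this ball with
$$v(w)\in\operatorname{conv}\bigcup_{k=0}^pA_k(w).$$

Let $D:=K\cap\operatorname{cl}B(x,R)$. If $y\in D$ and $h_j(x)\ge-t$, convexity gives $\langle a_j,y-x\rangle\le t$. Thus
$$v(y-x)\in T(t),\qquad\forall y\in D.\tag{9}$$

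*Step 2: a test direction on the sphere.* Fix $y\in D$ with $\|y-x\|=R$, and write $w=y-x$ and $v=v(w)$. We construct a vector $v'$ satisfying
$$\langle w,v'\rangle>0,\qquad\langle a_j(y),v'\rangle\ge0\quad(j\text{ active at }y),\tag{10}$$
and, for every $i$,
$$|\langle F_i(y),v'\rangle|\le2L\kappa_0\|P_iv\|,\tag{11}$$
$$\beta_i^t(v)\ge0\ \Longrightarrow\ \langle F_i(y),v'\rangle\ge t\|P_iv\|.\tag{12}$$

Write $v=\sum_k\chi_kv_k$ with $v_k\in A_k(w)$ and $\sum_k\chi_k=1$, keeping only the terms with $\chi_k>0$. By (8), $\|v_k\|\le2R$, so $x+v_k\in U$.

If $j$ is active at $y$, then $0=h_j(y)\le\langle a_j,w\rangle+LR^2/2$. Thus $\langle a_j,w\rangle\ge-t$, and so $\langle a_j,v_k\rangle\ge0$. By convexity, $\langle a_j(x+v_k),v_k\rangle\ge0$. Since $\|y-(x+v_k)\|<2Ht_k$, we get
$$\langle a_j(y),v_k\rangle\ge-4LHRt_k.$$
Similarly, if $\|P_iw\|\le t_{k+1}$, then $P_i(x+v_k)v_k=0$ by (3), and so $\|P_i(y)v_k\|\le4LHRt_k$.

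Lemma 5, applied at $y$, now gives a vector $v_k'$ with
$$\begin{gathered}
\|v_k'-v_k\|\le4LH^2Rt_k,\qquad\langle a_j(y),v_k'\rangle\ge0\quad(j\text{ active at }y),\\
P_i(y)v_k'=0\quad\text{whenever }\|P_iw\|\le t_{k+1}.
\end{gathered}$$
In particular, $\|v_k'-w\|\le6LH^2\theta R<R$. Hence $v':=\sum_k\chi_kv_k'$ satisfies (10).

Fix $i$, and let $\mathcal K$ be the set of retained indices $k$ with $\|P_iw\|>t_{k+1}$. For the other indices, $P_iv_k=0$ and $\langle F_i(y),v_k'\rangle=0$. If $\mathcal K=\emptyset$, both (11) and (12) are therefore trivial. Otherwise put
$$\lambda:=\sum_{k\in\mathcal K}\chi_k,\qquad u:=\frac1\lambda\sum_{k\in\mathcal K}\chi_kv_k,\qquad u':=\frac1\lambda\sum_{k\in\mathcal K}\chi_kv_k',\qquad\pi:=\|P_iu\|.$$
Then $P_iv=\lambda P_iu$ and $\langle F_i(y),v'\rangle=\lambda\langle F_i(y),u'\rangle$. With $k:=\max\mathcal K$, we have
$$\|u-w\|\le2Ht_k,\qquad\|u'-u\|\le4LH^2Rt_k,\qquad\|u\|,\|u'\|\le2R.$$
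Thus $\pi\ge t_{k+1}-2Ht_k\ge t_{k+1}/2$, and (8) gives
$$Rt_k\le4\theta\pi^2,\qquad t\le2\theta\pi.\tag{13}$$
Now $|\langle F_i(y),u'\rangle|\le2LR=2L\kappa_0t\le2L\kappa_0\pi$, which proves (11).

To prove (12), suppose $\beta_i^t(v)\ge0$. Then
$$\langle F_i(x),u\rangle\ge-t\pi>-c\pi^2/8.\tag{14}$$
At the midpoint $z=x+u/2$ we have $\|P_i(z)u\|\ge\pi-2LR^2\ge\pi-2t\ge\pi/2$. If $\langle F_i(z),u\rangle\le0$, then (2), applied from $z$ to $x$, gives $\langle F_i(x),u\rangle\le-c\pi^2/8$. This contradicts (14).

So $\langle F_i(z),u\rangle>0$. Applying (2) from $z$ to $x+u$ gives $\langle F_i(x+u),u\rangle\ge c\pi^2/8$. By (13) and the choice of $\theta$,
$$\begin{aligned}
\langle F_i(y),u'\rangle&\ge\frac{c\pi^2}8-L\|w-u\|\|u\|-L\|u'-u\|\\
&\ge\frac{c\pi^2}8-8L^2H^2Rt_k\ge\frac{c\pi^2}{16}\ge t\pi .
\end{aligned}$$
Multiplication by $\lambda$ proves (12).

*Step 3: choosing the weights.* There is $\delta\ge0$ such that
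$$\max_i\beta_i^t(d)\ge\delta\max_i\|P_id\|,\qquad\forall d\in T(t).\tag{15}$$
In the weak case $t>\psi^w(x)$, take $\delta=0$.

In the Pareto case $t>\psi(x)$, we can take $\delta>0$. Indeed, suppose that $d\in T(t)$, some $P_id\ne0$, and $\beta^t(d)\in-C$. Then every positive $t'<t$ is admissible, a contradiction. Hence $\max_i\beta_i^t$ is positive on the nonzero elements of the cone $\{(P_id)_i:d\in T(t)\}$. This cone is polyhedral, and therefore closed, so compactness and homogeneity give (15) with $\delta>0$.

Put $\varepsilon:=t\delta/(4pL^2\kappa_0)$ and $\xi(\zeta):=\zeta+\varepsilon(1,\dots,1)$. Apply Lemma 4 on $D\times\Sigma$ to the continuous mapping
$$(y,\zeta)\longmapsto\big(F_{\xi(\zeta)}(y),\,-\beta^t(v(y-x))\big).$$
We obtain $y\in D$ and $\zeta\in\Sigma$ such that, with $\xi=\xi(\zeta)$ and $v=v(y-x)$,
$$\langle F_\xi(y),z-y\rangle\ge0\quad(z\in D),\qquad\zeta_i>0\ \Longrightarrow\ \beta_i^t(v)=\max_l\beta_l^t(v).\tag{16}$$

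*Step 4: removing the ball.* We show that $y\in S_\xi$. If $\|y-x\|<R$, this follows from (16) and the convexity of $K$.

Let $\|y-x\|=R$. Take $v'$ from Step 2 and put $\omega:=\max_l\|P_lv\|$. If $\zeta_i>0$, then (9), (15), and (16) give
$$0\le\delta\omega\le\beta_i^t(v)\le2L\|P_iv\|.$$
By (11) and (12),
$$\langle F_\xi(y),v'\rangle\ge\frac{t\delta\omega}{2L}-2\varepsilon pL\kappa_0\omega=0.\tag{17}$$

Since $K$ meets the interior of the ball, the normal cone of $D$ is the sum of the normal cones of $K$ and of the ball. Thus
$$F_\xi(y)+z^*+\nu(y-x)=0,$$
where $z^*$ is normal to $K$ at $y$ and $\nu\ge0$. By (10) and Lemma 8(b) with $I=\emptyset$, the vector $-v'$ is a limit of feasible directions at $y$. Hence $\langle z^*,v'\rangle\ge0$. Taking the scalar product with $v'$, and using (10) and (17), we find $\nu=0$. So $y\in S_\xi$.

In the Pareto case $\xi\in\operatorname{int}C$, and in the weak case $\xi\in\Sigma$. By (1), the claim follows. $\square$

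**Theorem 11.** *Suppose that assumption (A) holds at $(\bar x,\bar\mu)$. Then there are $\kappa>0$ and neighborhoods $U_1$ of $\bar x$ and $\Omega_1$ of $\bar\mu$ in $\Omega$ such that, for each $Z\in\{S,S^+,S^w\}$,*
$$\operatorname{dist}(x,Z(\mu'))\le\kappa\|\mu-\mu'\|,\qquad\forall\mu,\mu'\in\Omega_1,\ \forall x\in Z(\mu)\cap U_1.\tag{18}$$
*In particular, $Z$ has the Aubin property at $(\bar\mu,\bar x)$ if $\bar x\in Z(\bar\mu)$.*

*Proof.* Let $U_1=B(\bar x,r/4)$, and let $L_1$ be a Lipschitz constant of $\rho$ and $\rho^w$. Choose $\Omega_1\subset\Omega_0$ of diameter at most $\delta_1/L_1$. If $x\in S(\mu)\cap U_1$, Lemma 9 gives $\rho(x,\mu')\le L_1\|\mu-\mu'\|\le\delta_1$. By Lemma 10,
$$\operatorname{dist}(x,S^+(\mu'))\le\kappa_1L_1\|\mu-\mu'\|.$$
In view of (1), this proves (18) for $S$ and $S^+$. For $S^w$, use $\rho^w$. $\square$

**Theorem 12.** *Suppose that $K(\bar\mu)$ is bounded, $K$ is l.s.c. at $\bar\mu$, and assumption (A) holds at $(\bar x,\bar\mu)$ for every $\bar x\in S^w(\bar\mu)$. Then there is $\kappa>0$ such that, for $Z\in\{S,S^+,S^w\}$ and all $\mu,\mu'\in\Omega$ near $\bar\mu$, the set $Z(\mu)$ is nonempty and*
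$$d_H(Z(\mu),Z(\mu'))\le\kappa\|\mu-\mu'\|.$$

*Proof.* The sets $K(\mu)$ are uniformly bounded for $\mu$ near $\bar\mu$. Otherwise, by lower semicontinuity, there are $\mu_k\to\bar\mu$ and segments $[z_k,y_k]\subset K(\mu_k)$ with $z_k$ convergent and $\|y_k\|\to\infty$. Passing to a subsequence produces a ray in $K(\bar\mu)$, which is impossible. Lemma 4 now gives $S^+(\mu)\ne\emptyset$.

If $x_k\in S^w(\mu_k)$ and $(x_k,\mu_k)\to(x,\bar\mu)$, then $x\in S^w(\bar\mu)$. This follows from the continuity of the data, the lower semicontinuity of $K$, and the openness of $\operatorname{int}C$. Thus $S^w(\bar\mu)$ is compact, and each of its neighborhoods contains $S^w(\mu)$ for $\mu$ near $\bar\mu$. Cover $S^w(\bar\mu)$ by finitely many of the balls $U_1$ from Theorem 11, and apply (18) in both directions. $\square$

We next apply these results to the multiobjective program of minimizing $(f_1(x,\mu),\dots,f_p(x,\mu))$ over $K(\mu)$. Let $\operatorname{Eff}(\mu)$ and $\operatorname{Eff}^w(\mu)$ be its efficient and weakly efficient sets.

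**Corollary 13.** *Let the $f_i$ be $C^3$ and the $h_j$ be $C^2$, all convex in $x$. Suppose that each $\nabla_x^2f_i$, and each matrix*
$$\big[\,\nabla_x^2f_i,\ \nabla_xf_i\ (i\in I);\ \ \nabla_xh_j\ (j\in J)\,\big],\qquad I\subset\{1,\dots,p\},\ J\subset\bar J,$$
*has constant rank near $(\bar x,\bar\mu)$ in $X\times\Omega$. Then (18) holds for $Z=\operatorname{Eff}$ and $Z=\operatorname{Eff}^w$.*

*If these rank conditions hold at every $\bar x\in\operatorname{Eff}^w(\bar\mu)$, $K(\bar\mu)$ is bounded, and $K$ is l.s.c. at $\bar\mu$, then both mappings are Lipschitz near $\bar\mu$ in the Hausdorff distance.*

*Proof.* Put $F_i=\nabla_xf_i$. Assumption (A) follows from Proposition 6(c). Convexity gives $\operatorname{Eff}^w=S^w$ and $S\subset\operatorname{Eff}\subset S^w$.

Let $z\in K(\mu)\cap U$ with $\psi(z,\mu)>0$, and take $d$ as in (7). Along $z+sd$, the objectives with $i\in I$ are constant, because $d$ is flat for them. The others decrease for small $s>0$. So $z$ is not efficient. Hence $\rho(\cdot,\mu)$ vanishes on $\operatorname{Eff}(\mu)\cap U$, and the proofs of Theorems 11 and 12 apply to $\operatorname{Eff}$. $\square$

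*Example 14.* (a) Let $f_i(x)=\frac12\|E_ix-b_i\|^2$ and $K=\{x:Ax\le b\}$, and let all entries of the data be parameters. At the reference data, suppose that $K$ is bounded and has a strictly feasible point. Suppose also that any $n$ or fewer rows taken from $E_1,\dots,E_p,A$ are linearly independent. Then Corollary 13 shows that the efficient set is locally Lipschitz in all the data. Each $E_i$ may have fewer than $n$ rows, so no objective needs to be strictly convex.

(b) The gradient of a linear fractional function is a positive multiple of an affine mapping with skew-symmetric matrix. Let $F_2,\dots,F_p$ be such gradients, with coefficients Lipschitz in $\mu$. Let $F_1$ be Lipschitz and strongly pseudomonotone near $\bar x$, uniformly in $\mu$, and assume (A2). By Proposition 6(b), assumption (A) holds whenever $F_2,\dots,F_p$ and the active $a_j$ are linearly independent at $(\bar x,\bar\mu)$. The weighted sums need not be pseudomonotone here.

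The next example shows that, for subspaces depending only on the parameter, *every* failure of (A3) among the criteria causes instability of some problem with those subspaces.

*Example 15.* Let $V_i(\mu)$, $i\in I$, have Lipschitz projectors $P_i(\mu)$, and suppose that the dimension of $W(\mu):=\sum_{i\in I}V_i(\mu)$ is not constant near $\bar\mu$. Take $K=\mathbb R^n$ and the criteria $F_i(x,\mu)=P_i(\mu)x$, $i\in I$. Then (A1) and (A2) hold. Testing the direction $-x$ shows that $S(\mu)=W(\mu)^\perp$. Since rank is lower semicontinuous, $\dim S(\mu_k)<\dim S(\bar\mu)$ along some sequence $\mu_k\to\bar\mu$. Thus $S$ is not even l.s.c. at $\bar\mu$.

*Example 16.* The conclusion of Theorem 12 cannot be supplemented by upper semicontinuity of $S$ in the sense of Berge. Let $K=[-2,2]$, $\Omega=[-\frac12,\frac12]$, $F_1=x-\mu$, and $F_2=x-1$. Then $S(\mu)=\,]\mu,1[$. The open set $]0,1[$ contains $S(0)$, but it contains no $S(\mu)$ with $\mu<0$.

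This example also contradicts the upper semicontinuity assertion of [2, Theorem 16]. In the proof given there, the chosen weight depends on the index of the sequence.

## 4. Gap Functions and Error Bounds

We first show that the residuals (6) measure the distance to the solution sets up to constant factors.

**Theorem 17.** *Suppose that assumption (A) holds at $(\bar x,\bar\mu)$ and $\bar x\in\operatorname{cl}S(\bar\mu)$. Then there is $\kappa\ge1$ such that*
$$\kappa^{-1}\rho(x,\mu)\le\operatorname{dist}(x,S(\mu))\le\operatorname{dist}(x,S^+(\mu))\le\kappa\rho(x,\mu)\tag{19}$$
*for all $(x,\mu)\in X\times\Omega$ near $(\bar x,\bar\mu)$. If instead $\bar x\in S^w(\bar\mu)$, then for some $\kappa\ge1$ and all such $(x,\mu)$,*
$$\kappa^{-1}\rho^w(x,\mu)\le\operatorname{dist}(x,S^w(\mu))\le\kappa\rho^w(x,\mu).\tag{20}$$

*Proof.* By Lemma 9, $\rho(\bar x,\bar\mu)=0$, so $\rho\le\delta_1$ nearby. The upper bound in (19) is then Lemma 10. This bound also shows that, for $(x,\mu)$ close enough to $(\bar x,\bar\mu)$, the distance to $S(\mu)$ equals the distance to $S(\mu)\cap U$. The lower bound follows because $\rho$ is Lipschitz and vanishes on the latter set. The proof of (20) is the same. $\square$

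*Remark 18.* Locally, the zero sets of $\rho$ and $\rho^w$ are therefore $\operatorname{cl}S(\mu)$ and $S^w(\mu)$. In the setting of Corollary 13, the same proof gives (19) with $\operatorname{Eff}$ in place of $S$.

For fixed $t$, admissibility is the second order cone feasibility problem
$$d\in T(t),\qquad\beta_i^t(d)\le0\quad(i=1,\dots,p),\qquad\sum_i\beta^t_i(d)\le-1.$$
Thus $\psi$ can be evaluated by bisection, and so can $\psi^w$. Including the constraints outside $\bar J$ does not change the residuals in (19) and (20) near $(\bar x,\bar\mu)$, so the active set need not be known.

We turn to the regularized gap functions of [4, 5], which were used in [2]. For $\alpha>0$, they are
$$\begin{aligned}
\phi_\alpha(x,\mu)&:=\min_{\xi\in\Sigma}\max_{y\in K(\mu)}\Big\{\langle F_\xi(x,\mu),x-y\rangle-\frac\alpha2\|y-x\|^2\Big\},\\
g_\alpha(x,\mu)&:=\sup_{y\in K(\mu)}\Big\{\min_i\langle F_i(x,\mu),x-y\rangle-\frac\alpha2\|y-x\|^2\Big\}.
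\end{aligned}$$
The first expression in braces is linear in $\xi$ and concave in $y$, and $\Sigma$ is compact. Hence $\phi_\alpha=g_\alpha$ by the minimax theorem (compare [8]).

Let $\ell$ be the largest $k$ for which there is a chain
$$\{0\}\subsetneq V_{i_1}\subsetneq V_{i_1}+V_{i_2}\subsetneq\dots\subsetneq V_{i_1}+\dots+V_{i_k},$$
with $\ell:=1$ if all $V_i$ are zero. By (A3), $\ell$ is constant on $U\times\Omega_0$. Clearly $\ell\le\min\{p,n\}$.

**Theorem 19.** *Suppose that assumption (A) holds at $(\bar x,\bar\mu)$ and $\bar x\in S^w(\bar\mu)$. For every $\alpha>0$ there is $\kappa>0$ such that*
$$\operatorname{dist}(x,S^w(\mu))\le\kappa\,\phi_\alpha(x,\mu)^{1/(2\ell)}=\kappa\,g_\alpha(x,\mu)^{1/(2\ell)}\tag{21}$$
*for all $\mu\in\Omega$ near $\bar\mu$ and all $x\in K(\mu)$ near $\bar x$.*

*Proof.* Suppress $\mu$. By (20), it suffices to bound $\psi^w(x)$, which is small near the reference point. Let $0<t<\psi^w(x)$, and take $d\in T(t)$ with $\beta^t(d)\in-\operatorname{int}C$. Then $P_id\ne0$ for every $i$.

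Fix $\xi\in\Sigma$ and put
$$\tau:=\frac t{2pHL}<1,\qquad I_k:=\{i:\xi_i\ge\tau^k/p\},\qquad W_k:=\sum_{i\in I_k}V_i(x).$$
Since $I_0\neq\emptyset$, we have $\{0\}\ne W_0\subset\dots\subset W_\ell$. By the definition of $\ell$, there is $k\le\ell-1$ with $W_k=W_{k+1}$.

Lemma 5, applied with $w=0$, gives $e\in T(t)$ such that
$$P_ie=P_id\quad(i\in I_k),\qquad\|e\|\le H\max_{i\in I_k}\|P_ie\|.$$
Since $e-d\perp W_k=W_{k+1}$, we also have $P_ie=P_id$ for $i\in I_{k+1}$. Rescale $d$ and $e$ so that $\|e\|=1$. The weights outside $I_{k+1}$ sum to at most $\tau^{k+1}$, so
$$\langle F_\xi(x),e\rangle\le-\frac{t\tau^k}{pH}+L\tau^{k+1}=-L\tau^{k+1}\le-L\tau^\ell.$$

Put $M:=HL^2+2\alpha$ and $s:=L\tau^\ell/(2M)$. Then $s\le t/L$, and since $e\in T(t)$ we have $h^+(x+se)\le Ls^2/2$. As $t$ is small, Lemma 8(a) gives $y\in K$ with $\|y-x-se\|\le HLs^2\le s$. Therefore
$$\langle F_\xi(x),x-y\rangle-\frac\alpha2\|y-x\|^2\ge sL\tau^\ell-Ms^2=\frac{L^2}{4M}\Big(\frac t{2pHL}\Big)^{2\ell}.$$
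The right side does not depend on $\xi$, so it is a lower bound for $\phi_\alpha(x)$. Letting $t\uparrow\psi^w(x)$ proves (21). $\square$

The exponent is sharp for every $p$ and $n$, even for unconstrained least squares.

*Example 20.* Let $k=\min\{p,n\}$, $K=\mathbb R^n$, and $F_i=\nabla f_i$, where
$$f_1(x)=\tfrac12x_1^2,\qquad f_i(x)=\tfrac12x_i^2+\tfrac12(x_{i-1}-1)^2\quad(2\le i\le k),$$
and $f_i=f_1$ for $i>k$. Assumption (A) holds, $\ell=k$, and $0\in S^w$. After merging the weights of the repeated criteria, the first $k$ coordinates of $F_\xi(x)$ are
$$\xi_ix_i+\xi_{i+1}(x_i-1)\quad(i<k),\qquad\xi_kx_k,$$
and the other coordinates vanish.

By separation, $x\in S^w$ if and only if $F_\xi(x)=0$ for some $\xi\in\Sigma$. If $x_1,\dots,x_k$ are all nonzero, these equations force $\xi_k=\dots=\xi_1=0$, which is impossible. Thus the point $x(s)=(s,\dots,s)$, with $0<s\le\frac12$, satisfies $\operatorname{dist}(x(s),S^w)\ge s$.

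Choose $\xi_i$ proportional to $(s/(1-s))^{i-1}$ for $i\le k$. Then $\|F_\xi(x(s))\|\le2^{k-1}s^k$, and hence
$$\phi_\alpha(x(s))\le\frac{4^{k-1}}{2\alpha}\,s^{2k}.$$
So no exponent larger than $1/(2\min\{p,n\})$ is possible in (21) for this problem.

*Remark 21.* If every criterion is strongly pseudomonotone, then $\ell=1$. Theorem 19 then gives locally the square root bound of [2, Theorems 31, 34, and 38], without any assumption on weighted sums and without a common solution. Those theorems are not contained in ours, since they are global on $K$ and need neither Lipschitz data nor a constraint qualification.

## 5. Conclusions

Under assumption (A), the Pareto and weak Pareto solution mappings of a VVI have the Aubin property and satisfy two-sided linear error bounds. The pseudomonotonicity assumption concerns each criterion separately, and the criteria and constraints are linked only by ranks. For smooth convex multiobjective programs, rank conditions alone suffice. The regularized gap functions give Hölder error bounds, with exact worst-case exponent $1/(2\min\{p,n\})$.

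The constant rank condition cannot be dropped, as Example 15 shows, but it is not necessary for each individual problem. For instance, it fails at the minimizer of a nonzero linear function on a disc, where the curvature of the constraint provides stability. Also, the constant in Lemma 10 grows doubly exponentially with $p$; we have not tried to optimize it.
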